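# Sobolev Training Can Destroy Benign Overfitting in Physics-Informed Learning with Smooth Inductive Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Wong, Wu, Liu and Lu showed that a PDE operator can damp the noise fitted by a minimum norm kernel interpolator. They suggested that Sobolev training, which also fits derivatives of the equation, could strengthen this effect if the inductive bias is smooth. We determine the exact order of the resulting risk and find the opposite. Suppose that derivatives up to order $k\ge1$ are fitted at $n$ random points of the $d$-dimensional torus. For every sufficiently smooth inductive bias, their variance rate is multiplied by $n^{(4k+2)/d-1}$ if $d<4k+2$, by $\log n$ if $d=4k+2$, and by a constant otherwise. The upper and lower bounds match up to constants, and they hold even when the derivative labels are exact. If $d\le2k+1$, no order of the PDE makes overfitting benign. For the Schrödinger equation, fitting gradients raises the risk from about $n^{-1}$ to order $n$ in the plane, and to order $1$ in three dimensions. The lower bound rests on the conformal invariance of Sobolev energies.

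## 1 Introduction

Physics-informed methods recover a function $f^*$ from noisy samples of $u^*=\mathcal Af^*$, where $\mathcal A$ is a differential operator [2, 3]. Wong et al. [1] studied the estimator of least kernel Sobolev norm that fits these samples exactly. They bounded its variance by
$$\rho^2\,\tilde O\big(n^{\max\{2p+\lambda\beta',\,-1\}}\big).\tag{1}$$
Here $-p$ measures the order of $\mathcal A$, $\lambda$ is the eigenvalue decay of the kernel, $\beta'$ specifies the error norm, and $\rho$ is a concentration coefficient.

The exponent improves with the order of the operator. This led them to suggest [1, Sections 4.2 and 4.3] that Sobolev training [4, 5, 6] may improve the generalization of interpolators, provided that the inductive bias is smooth enough. The corresponding estimator is the following.

> **Sobolev-Trained Minimum Norm Interpolation.**
> $$\hat f=\arg\min_f\|f\|_{\mathcal H^\beta}\quad\text{s.t.}\quad\partial^\alpha\mathcal Af(x_i)=y_{i,\alpha}\quad(i\le n,\ |\alpha|\le k).\tag{2}$$

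The case $k=0$ is the estimator of [1]. The case $k=1$ is the kernel version of a gradient-enhanced PINN [6] trained to zero loss. We ask:

*How far can derivative labels improve the learning curve of a physics-informed interpolator? Does a smoother inductive bias help it to use them?*

We show that the exponent in (1) never improves. In low dimension it becomes much worse, and smoothness can be the cause.

The mechanism is as follows. Take two samples at distance $\delta$ with different noisy values and bounded derivative labels. They force a derivative of order $2k+1$ of size $\delta^{-(2k+1)}$. A smooth inductive bias spreads this derivative over the typical spacing $h=n^{-1/d}$, which creates a spike of height $(h/\delta)^{2k+1}$. The closest pair has $\delta\approx h^2$, so its spike can carry mass $h^{d-2k-1}$. The operator $\mathcal A^{-1}$ damps oscillations, but it does not damp mass.

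### 1.1 Related Works

**Physics-informed learning and Sobolev training.** Derivative information can accelerate optimization [8] and improve the rates of regularized estimators [9, 10]. For interpolators, the closest works are [1] and Fisher et al. [11]. The analysis in [1] builds on [7] and treats one scalar measurement per point. Our results therefore refute the suggestion made there, and do not contradict (1). Fisher et al. use the replica method to predict that gradient data can hurt overparameterized random feature models when the dimension grows proportionally to $n$. They do not consider a PDE operator or rates in fixed dimension.

**Interpolation in fixed dimension.** Interpolation of noisy values with small Sobolev norm is inconsistent in $L^2$ and in stronger norms [12–16]. These results do not apply here, because the error in $f$ is a negative Sobolev norm of the error in $u$. From [12, 13] we borrow nearest-neighbour bump functions and the use of interpolation inequalities. From [14] we borrow the class of nearly minimal interpolants. Spikes caused by close samples appear for univariate ReLU networks in [17]. The terms benign, tempered and catastrophic are from [18].

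**Tools.** Lemma A.1(iv) is a standard sampling inequality [19], and Lemma B.1 follows Krieg and Sonnleitner [20]. The conformal invariance used in Lemma D.1 is classical and underlies Boggio's formula [21].

### 1.2 Contribution and Technical Challenges

- We find the exact order of the risk of (2) for all $d$, all $k\ge1$ and all sufficiently smooth inductive biases. The bounds concern the true Fourier features. They contain no concentration coefficient and lose no logarithm.
- For the lower bound, the difficulty is cancellation. In symmetric surroundings the leading part of the spike is odd and has mass zero. We place the pair in an empty ball and use conformal invariance to show that its mass cannot vanish at every position.
- The norm is nonlocal, so distant samples could contribute mass as well. We control them with a commutator identity and a resampling argument, which also give the upper bound.

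## 2 Preliminaries, Notations, and Assumptions

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\psi_\xi(x)=\exp(2\pi\mathrm i\,\xi\cdot x)$ for $\xi\in\mathbb Z^d$. Write $F_\xi u=\int u\bar\psi_\xi$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For a kernel with eigenpairs $(\lambda_\xi,\psi_\xi)$, set
$$\|u\|_{H^a}^2=\sum_\xi\langle\xi\rangle^{2a}|F_\xi u|^2,\qquad\|f\|^2_{\mathcal H^\beta}=\sum_\xi\lambda_\xi^{-\beta}|F_\xi f|^2 .$$

**Assumption 2.1 (Kernel and operator).** We have $\mathcal A\psi_\xi=p_\xi\psi_\xi$. The real sequences $\lambda_\xi>0$ and $p_\xi\ne0$ are even in $\xi$. For some $\lambda>1$ and $p\le0$, both $\lambda_\xi|\xi|^{\lambda d}$ and $|p_\xi||\xi|^{pd}$ have finite positive limits as $|\xi|\to\infty$.

The exponents $\lambda,p,\beta,\beta'$ are those of [1]. They enter only through the parameters in Table 1.

| Param. | $s=\frac d2(\lambda\beta+2p)$ | $\nu=s-\frac d2$ | $t=-\frac d2(\lambda\beta'+2p)$ |
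|---|---|---|---|
| Meaning | Sobolev order of the inductive bias on $u$ | its Hölder order | smoothing gained from the PDE |

*Table 1. We assume throughout that $\nu>k$, so that (2) is well defined, and that $t\ge0$.*

**Assumption 2.2 (Data).** The points $X=\{x_1,\dots,x_n\}$ are i.i.d. uniform, $f^*\in\mathcal H^\beta$, and $y_{i,\alpha}=\partial^\alpha u^*(x_i)+\varepsilon_{i,\alpha}$. The noise variables are centered and are independent of each other and of $X$. The law of $\varepsilon_{i,\alpha}$ depends only on $\alpha$ and has variance $\sigma_\alpha^2<\infty$. We require $\sigma_0>0$. The other variances may vanish.

**Example (Schrödinger equation).** As in [1], let $\mathcal A=1-\Delta$. Take the Matérn eigenvalues $\lambda_\xi=(1+|2\pi\xi|^2)^{-s-2}$ with $\beta=1$, and measure the error in $L^2$. Then $t=2$.

We write $Z_n=O_P(a_n)$ if, for each $\epsilon>0$, there is a $C$ with $\mathbb P(Z_n\le Ca_n)\ge1-\epsilon$ for all large $n$. The lower bound $\Omega_P$ is defined in the same way, and $\Theta_P$ means both. Constants $c,C>0$ never depend on $n$ or $\xi$. We put $h=n^{-1/d}$ and take $n$ large.

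## 3 Main Theorem: Excess Risk of the Sobolev-Trained Interpolator

We work with $u=\mathcal Af$. Up to a constant factor, $\|f\|^2_{\mathcal H^\beta}$ equals
$$\|u\|^2:=\sum_\xi\omega_\xi|F_\xi u|^2,\qquad\text{where }\omega_\xi>0\text{ and }\omega_\xi/|2\pi\xi|^{2s}\to1 .$$
This is a Hilbert norm on $H^s\subset C^k$, with inner product $\langle\cdot,\cdot\rangle$.

Let $N_X\subset H^s$ consist of the functions whose derivatives of orders $0,\dots,k$ vanish on $X$. The *Lagrange function* $\ell_{i,\alpha}$ is the function of least norm with $\partial^\alpha\ell_{i,\alpha}(x_i)=1$ and all other data equal to zero. It is orthogonal to $N_X$.

### 3.1 Excess Risk and Lagrange Functions

**Lemma 3.1.** We have $\mathcal A\hat f=\sum_{i,\alpha}y_{i,\alpha}\ell_{i,\alpha}$. The risk $\mathcal R=\mathbb E_\varepsilon\|\hat f-f^*\|^2_{\mathcal H^{\beta'}}$ equals $\mathrm{Bias}+V$, with
$$\mathrm{Bias}\asymp\|P_{N_X}u^*\|_{H^{-t}}^2,\qquad V\asymp\sum_{i,\alpha}\sigma_\alpha^2\|\ell_{i,\alpha}\|^2_{H^{-t}},$$
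where $P_{N_X}$ is the orthogonal projection onto $N_X$.

*Proof.* The sum fits the data and is orthogonal to $N_X$, so it has least norm. Hence $\mathcal A\hat f-u^*=-P_{N_X}u^*+\sum\varepsilon_{i,\alpha}\ell_{i,\alpha}$. Now use $\|f\|_{\mathcal H^{\beta'}}\asymp\|\mathcal Af\|_{H^{-t}}$ and the independence of the noise. ∎

### 3.2 Amplification Coefficient

Define
$$v_n=\frac1n\sum_{|\xi|\le1/h}\langle\xi\rangle^{-2t}\asymp\begin{cases}n^{-2t/d},&2t<d,\\ n^{-1}\log n,&2t=d,\\ n^{-1},&2t>d,\end{cases}\qquad\kappa_n(\theta)=\begin{cases}1,&2\theta<d,\\ \log n,&2\theta=d,\\ n^{2\theta/d-1},&2\theta>d.\end{cases}$$
The sequence $v_n$ is the rate (1) with $\rho=1$. The factor $\kappa_n$ measures the amplification of noise by close pairs.

### 3.3 Main Results

**Theorem 3.2 (Upper bounds).** We have $\mathrm{Bias}=O_P(h^{2\nu}v_n)$. If $k\ge1$, then
$$V=O_P\big(v_n\,\kappa_n(\min\{\nu,2k+1\})\big).$$
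If $k=0$, then $V=O_P(v_n\kappa_n(\theta))$ for every $\theta>1$.

**Theorem 3.3 (Lower bounds).** Let $k\ge0$.

(a) For every $\nu>k$, we have $V=\Omega_P(n^{\max\{-2t/d,\,-1\}})$.

(b) If $\nu>2k+1$, then $V=\Omega_P\big(v_n\,\kappa_n(2k+1)\big)$.

Since $-2t/d=2p+\lambda\beta'$, part (a) says that no choice of $k$ or $\beta$ improves the exponent in (1). The proofs are in Appendices C and D.

## 4 Applications

### 4.1 Min-norm Interpolation from Benign to Catastrophic Overfitting

The two theorems together give the learning curve.

> **Theorem 4.1.** Let $k\ge1$ and $\nu>2k+1$. Then
> $$\mathcal R=\Theta_P\big(v_n\,\kappa_n(2k+1)\big).$$
> Consequently, $\mathcal R\to0$ in probability if and only if
> $$t>0\quad\text{and}\quad2k+1<\tfrac d2+\min\{t,\tfrac d2\}.$$

In particular, gradient enhancement with a smooth inductive bias is never benign in dimensions $1$, $2$ and $3$, whatever the order of the PDE.

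| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $k=0$ | $n^{o(1)}$ | $n^{-1+o(1)}$ | $n^{-1}$ | $n^{-1}\log n$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/7}$ |
| $k=1$ | $n^4$ | $n$ | $1$ | $n^{-1/2}\log n$ | $n^{-3/5}$ | $n^{-2/3}\log n$ | $n^{-4/7}$ |
| $k=2$ | $n^8$ | $n^3$ | $n^{4/3}$ | $n^{1/2}\log n$ | $n^{1/5}$ | $1$ | $n^{-1/7}$ |

*Table 2. Order of the $L^2$ risk for the Schrödinger equation when $\nu>2k+1$.*

### 4.2 Beyond Kernel Estimators and Co-diagonalization

Part of the lower bound needs neither linearity of the estimator nor exact minimality.

**Theorem 4.2.** Let $k\ge1$, $\nu>2k+1$ and $d<4k+2$. Fix $\Gamma\ge1$ and $\epsilon>0$. There is a $c>0$ such that, for large $n$, the following holds with probability at least $1-\epsilon$ over the design and the noise. Every $u$ that fits the data, and whose $H^s$ norm is at most $\Gamma$ times the least possible, satisfies
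$$\|u-u^*\|_{H^{-t}}^2\ge c\,n^{(4k+2-2t)/d-1}.$$

For $t<d/2$ this is the rate of Theorem 4.1. The result applies to any invertible elliptic differential operator of order $t$ with smooth variable coefficients. Indeed, for such an operator $\|\mathcal Af\|_{H^s}\asymp\|f\|_{H^{s+t}}$ and $\|\mathcal Af\|_{H^{-t}}\le C\|f\|_{L^2}$. For second-order equations in the plane, all these interpolators are therefore inconsistent.

### 4.3 Implication of Our Results

**Selection of Inductive Bias.** In [1], the inductive bias only has to be smooth enough. Sobolev training also imposes a ceiling. Consider the Schrödinger equation with $k=1$ and a smooth target. For $d=3$, overfitting is benign when $1<\nu<3$ and tempered when $\nu>3$. For $d=2$, it is benign when $1<\nu<2$ and catastrophic when $\nu>3$.

**Takeaway to Practitioners.** Changing the positive weights of the derivative terms in the loss cannot help, since (2) does not depend on them. Keeping the collocation points apart does help.

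**Proposition 4.3.** Fix $b>0$. Let $X$ be a deterministic set of $n$ points that are at least $bh$ apart and meet every ball of radius $h/b$. Then $V\le Cv_n$, for any $k$ and any $\nu>k$.

## 5 Conclusions

Sobolev training never improves the variance exponent of the minimum norm physics-informed interpolator at random points. With a smooth inductive bias, it worsens the exponent exactly when $d<4k+2$. Our bounds need not match in the intermediate range $d/2\le\nu\le2k+1$, which we leave open. We also do not treat domains with boundary or networks of finite width.

## References

1. H. Wong, W. Wu, F. Liu, Y. Lu. Benign overfitting in fixed dimension via physics-informed learning with smooth inductive bias. arXiv:2406.09194.
2. M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 2019.
3. Y. Chen, B. Hosseini, H. Owhadi, A. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. *J. Comput. Phys.*, 2021.
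4. W. Czarnecki et al. Sobolev training for neural networks. *NeurIPS*, 2017.
5. H. Son, J. Jang, W. Han, H. Hwang. Sobolev training for physics-informed neural networks. *Commun. Math. Sci.*, 2023.
6. J. Yu, L. Lu, X. Meng, G. Karniadakis. Gradient-enhanced physics-informed neural networks for forward and inverse PDE problems. *Comput. Methods Appl. Mech. Eng.*, 2022.
7. D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.
8. Y. Lu, J. Blanchet, L. Ying. Sobolev acceleration and statistical optimality for learning elliptic equations via gradient descent. *NeurIPS*, 2022.
9. P. Hall, A. Yatchew. Nonparametric estimation when data on derivatives are available. *Ann. Statist.*, 2007.
10. L. Brogat-Motte, J. Bona-Pellissier, G. Meanti, L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901.
11. K. Fisher, M. Li, Y. Marzouk, T. Schorlepp. Precise asymptotic analysis of Sobolev training for random feature models. arXiv:2511.03050.
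12. A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
13. S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
14. M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
15. Y. Yang. Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617.
16. K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
17. N. Joshi, G. Vardi, N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*, 2024.
18. N. Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.
19. F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.
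20. D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.
21. S. Dipierro, H.-C. Grunau. Boggio's formula for fractional polyharmonic Dirichlet problems. *Ann. Mat. Pura Appl.*, 2017.
22. T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.

## Appendix A. Additional Notations and Some Useful Lemmas

Balls are open, and $\mathbb B_\varrho\subset\mathbb R^d$ is the centered ball of radius $\varrho$. For $B=B(x,R)\subset\mathbb T^d$ with $R\le1/12$, write $jB=B(x,jR)$. Fix $\chi\in C_c^\infty(\mathbb B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathbb B_1$. Put $\chi_B=\chi((\cdot-x)/R)$.

For integer $s$, let $|u|_U^2=\int_U|\nabla^su|^2$. Otherwise let
$$|u|_U^2=c_{d,s}\iint_{U\times U}\frac{|\nabla^{\lfloor s\rfloor}u(y)-\nabla^{\lfloor s\rfloor}u(z)|^2}{|y-z|^{d+2(s-\lfloor s\rfloor)}}\,dy\,dz .$$
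The constant is chosen so that $|u|^2_{\mathbb R^d}=\int|2\pi\xi|^{2s}|\tilde u(\xi)|^2d\xi$, where $\tilde u$ is the Fourier transform. We use the Bramble–Hilbert lemma [22]: for $u\in H^s(\mathbb B_3)$ there is a polynomial $P$ of degree less than $s$ with $\|u-P\|_{H^s(\mathbb B_3)}\le C|u|_{\mathbb B_3}$.

A set *surrounds* $B$ if it meets every ball of radius $c_0R$ contained in $2B\setminus\bar B$. The constant $c_0\in(0,1/4)$ is fixed in the next proof.

**Lemma A.1.**

(i) For $u\in H^s$ there is a $g_u\ge0$ with $\int g_u\le C\|u\|^2$ and $|u|_U^2\le\int_Ug_u$ for all balls $U$ of radius at most $1/4$. As the radius tends to zero, $|u|_U\le(1+o(1))\|u\|$ uniformly in $u$.

(ii) Functions with disjoint supports satisfy $\|\sum w_j\|^2\le C\sum\|w_j\|^2$.

(iii) Let $w\in H^s(\mathbb R^d)$ have compact support in $\mathbb B_2$, and view $w_R=w((\cdot-x)/R)$ on $\mathbb T^d$. Then $R^\nu\|w_R\|\le C\|w\|_{H^s(\mathbb R^d)}$, and $R^\nu\|w_R\|\to|w|_{\mathbb R^d}$ as $R\to0$.

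(iv) If the zeros of $u$ surround $B$, then $\|u(x+R\,\cdot)\|_{H^s(\mathbb B_3)}\le CR^\nu|u|_{3B}$. Consequently,
$$\sup_{3B}|u|\le CR^\nu|u|_{3B},\qquad\|\chi_Bu\|\le C|u|_{3B}.$$

*Proof.* (i) For integer $s$, take $g_u=|\nabla^su|^2$. Otherwise let $g_u(y)$ be the integral over $z\in\mathbb R^d$ in the definition above, with $u$ extended periodically. Parseval's identity gives $\int g_u=\sum|2\pi\xi|^{2s}|F_\xi u|^2$.

For the last claim, split $u$ at a large fixed frequency. The high part has seminorm at most $(1+\epsilon)\|u\|$. The low part lies in a fixed finite-dimensional space of smooth functions, so its seminorm on $U$ is $o(1)\|u\|$.

(ii) We have $\|u\|^2\asymp\int g_u+\int|u|^2$. At most two summands contribute to each difference in $g_u$.

(iii) The argument for (ii), applied to the periodic copies, gives the bound after scaling. Moreover,
$$R^{2\nu}\|w_R\|^2=R^d\sum_\xi R^{2s}\omega_\xi|\tilde w(R\xi)|^2 .$$
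For smooth $w$ this Riemann sum converges to $|w|_{\mathbb R^d}^2$. The general case follows by density.

(iv) Rescale to $R=1$ and take the polynomial $P$ above. By Sobolev embedding, $|P|\le C|u|_{\mathbb B_3}$ at the zeros of $u$. Let $U$ be a ball of radius $1/4$ centered on the sphere of radius $3/2$. Each point of $U$ is within $c_0$ of a zero. Equivalence of norms on polynomials gives
$$\|P\|_{C^1(\mathbb B_3)}\le C\sup_U|P|\le C|u|_{\mathbb B_3}+Cc_0\|P\|_{C^1(\mathbb B_3)} .$$
Choose $c_0$ small enough to absorb the last term. The two consequences follow from Sobolev embedding and (iii). ∎

For $r\in H^s$, define the local energy
$$\mathcal E(r;B)=|r|_{3B}+\sup\{|\langle w,r\rangle|:\|w\|\le1,\ \operatorname{supp}w\subset2B\}.$$
If the balls $3B_j$ are disjoint, then
$$\sum_j\mathcal E(r;B_j)^2\le C\|r\|^2.\tag{3}$$
For the first summand of $\mathcal E$ this follows from (i). For the second, test $r$ against $\sum a_jw_j$ with $\sum|a_j|^2=1$ and use (ii).

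Let $r_{X,\xi}\in N_X$ represent $F_\xi$ on $N_X$, so that $F_\xi w=\langle w,r_{X,\xi}\rangle$ for all $w\in N_X$.

**Lemma A.2 (Commutator bound).** Suppose that $X$ surrounds $B$, and let $\ell$ be a Lagrange function of $X$ attached to a point of $B$. Then $\|\chi_B\ell\|_{L^1}\le CR^{s+d/2}\|\ell\|$. For every finite set $X'$ with $X'\setminus B=X\setminus B$,
$$|F_\xi((1-\chi_B)\ell)|\le C\,\mathcal E(r_{X',\xi};B)\,\|\ell\| .$$

*Proof.* Put $r=r_{X',\xi}$. We have $(1-\chi_B)\ell\in N_{X'}$. Also $(1-\chi_B)r$ lies in $N_X$, so it is orthogonal to $\ell$. Therefore
$$F_\xi((1-\chi_B)\ell)=\langle(1-\chi_B)\ell,r\rangle=\langle\ell,\chi_Br\rangle-\langle\chi_B\ell,r\rangle .$$
Both $\ell$ and $r$ vanish on $X\setminus B$. Lemma A.1(iv) now gives both claims. ∎

## Appendix B. Concentration Lemmas

Take at least $n/2$ i.i.d. points, uniform on a set containing $2B\setminus\bar B$. A union bound over boundedly many small cubes gives
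$$\mathbb P(\text{the points do not surround }B)\le C\exp(-cnR^d).\tag{4}$$
Put $R_j=2^jh$ for $0\le j\le j_*$, where $j_*$ is defined by $1/24<R_{j_*}\le1/12$.

**Lemma B.1.** If $X'$ consists of at least $n/2$ i.i.d. uniform points, then
$$\mathbb E\|r_{X',\xi}\|^2\le Ch^{2s},\qquad\mathbb E\,\mathcal E(r_{X',\xi};B)^2\le CR^dh^{2s}.$$

*Proof.* Let $U_j$ be the set of $x$ for which $j$ is the least index such that $X'$ surrounds $B(x,R_j)$. Let $U_\infty$ be the rest of the torus. By (4), $\mathbb E|U_j|\le C\exp(-c2^{jd})$ and $\mathbb E|U_\infty|\le C\exp(-cn)$.

For $w\in N_{X'}$ and $x\in U_j$, Lemma A.1 gives $|w(x)|^2\le CR_j^{2\nu}\int_{B(x,3R_j)}g_w$. Hence $\int_{U_j}|w|^2\le CR_j^{2s}\|w\|^2$. Since $|F_\xi w|\le\|w\|_{L^1}$, the Cauchy–Schwarz inequality yields
$$\|r_{X',\xi}\|\le C\sum_jR_j^s|U_j|^{1/2}+C|U_\infty|^{1/2}.$$
Minkowski's inequality proves the first claim.

By translation invariance, $\mathbb E\,\mathcal E(r_{X',\xi};B)^2$ does not depend on the center of $B$. Apply (3) to at least $cR^{-d}$ balls to obtain the second claim. ∎

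The next lemma bounds the far part of a Lagrange function uniformly over the configuration inside $B$.

**Lemma B.2 (Resampling).** Let $h\le R\le1/12$. Let $Y$ consist of $n'\in[n/2,n]$ i.i.d. uniform points in $\mathbb T^d\setminus B$. There are functions $T_\xi(Y)\ge0$ with $\mathbb ET_\xi^2\le C(h/R)^{2\nu}$ and the following property. If $X\setminus B=Y$ surrounds $B$, then every Lagrange function $\ell$ attached to a point of $B$ satisfies
$$|F_\xi((1-\chi_B)\ell)|\le R^{s+d/2}\,T_\xi(Y)\,\|\ell\| .$$

*Proof.* Draw uniform points until $n'$ of them have fallen outside $B$. The number that fall inside has mean at most $CnR^d$, and $nR^d\ge1$. By Markov's inequality, it takes some value $m$ with probability at least $c/(nR^d)$. So with at least this probability, exactly $m$ of $n'+m$ uniform points lie in $B$.

Conditionally on that event, these points have the law of $Y\cup Z$, where $Z$ consists of $m$ independent uniform points of $B$. Lemma B.1 therefore gives
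$$\mathbb E\,\mathcal E(r_{Y\cup Z,\xi};B)^2\le C\,nR^d\cdot R^dh^{2s}=CR^{2s+d}(h/R)^{2\nu}.$$
Set $T_\xi^2=CR^{-2s-d}\,\mathbb E_Z\,\mathcal E(r_{Y\cup Z,\xi};B)^2$ and apply Lemma A.2 with $X'=Y\cup Z$. ∎

**Lemma B.3 (Cost of one label).** Suppose that $\theta=\nu$, or that $\theta\ge2k+1$ and $\theta>k+1$. There are variables $W_i\ge1$, each determined by $x_i$ and the points in $B(x_i,h)$, such that
$$\|\ell_{i,\alpha}\|\le Ch^{-\nu}W_i,\qquad\mathbb P(W_i>w)\le Cw^{-d/\theta}\quad(w\ge1).$$

*Proof.* Rescale $B(x_i,h)$ to $\mathbb B_1$. Let $z_1,\dots,z_m$ be the other sample points in it, and put $\delta=\min\{1,|z_1|,\dots,|z_m|\}$. It suffices to find $\phi\in C_c^\infty(\mathbb B_1)$ with the required data and $\|\phi\|_{H^s}\le CW_i$. Then $h^{|\alpha|}\phi((\cdot-x_i)/h)$ competes with $\ell_{i,\alpha}$, and Lemma A.1(iii) applies.

For $\theta=\nu$, take $\phi(z)=\chi(2z/\delta)z^\alpha/\alpha!$ and $W_i=\delta^{-\nu}$. The tail bound follows from $\mathbb P(\delta<\varrho)\le C\varrho^d$.

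In the other case, put
$$Q(z)=\prod_{j\le m}\big(1-z\cdot z_j/|z_j|^2\big)^{k+1}.$$
Let $P$ be the Taylor polynomial of degree $k$ of $z^\alpha/(\alpha!\,Q)$ at $0$. Then $\phi=\chi(2\,\cdot)PQ$ has the required data.

The absolute values of the coefficients of $Q$ sum to at most $\prod_j(1+\sqrt d/|z_j|)^{k+1}$. By the binomial series, those of $P$ sum to at most $C(1+m)^k\delta^{-k}$. Differentiation costs a further fixed power of $1+m$. So for a large constant $C_*$ we may take
$$W_i=\delta^{-k}\prod_{j\le m}C_*|z_j|^{-k-1}.$$

For a sample $x_j$, let $\Pi_j$ be this product with the factor of $x_j$, if any, omitted. Since $(k+1)d/\theta<d$, independence gives $\mathbb E\Pi_j^{d/\theta}\le(1+C/n)^n\le C$. If $x_j$ is the nearest neighbour and lies in the ball, then $W_i\le C_*(h/|x_j-x_i|)^\theta\Pi_j$. A union bound over $j$ gives
$$\mathbb P(W_i>w)\le n\cdot\frac Cn\,\mathbb E(\Pi_j/w)^{d/\theta}\le Cw^{-d/\theta}.\qquad∎$$

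Given $\epsilon>0$, put $w_n=(Cn/\epsilon)^{\theta/d}$. A union bound and integration of the tail give
$$\mathbb P\big(\max_iW_i>w_n\big)\le\epsilon,\qquad\mathbb E\big[W_i^2\,1_{W_i\le w_n}\big]\le C_\epsilon\,\kappa_n(\theta).\tag{5}$$

## Appendix C. Upper Bounds for the Variance and the Bias

*Proof of Theorem 3.2.* We use $h^{2t}\le Cv_n$ and
$$\|w\|^2_{H^{-t}}\le\sum_{|\xi|\le1/h}\langle\xi\rangle^{-2t}|F_\xi w|^2+Ch^{2s+2t}\|w\|^2.\tag{6}$$

**Bias.** The function $w=P_{N_X}u^*$ satisfies $\|w\|\le\|u^*\|$ and $|F_\xi w|\le\|r_{X,\xi}\|\|u^*\|$. By (6) and Lemma B.1, $\mathbb E\,\mathrm{Bias}\le Ch^{2s}nv_n=Ch^{2\nu}v_n$.

**Variance.** Let $G$ be the event that each ball $B(x_i,R_{j_*})$ is surrounded and contains at most $n/2$ points. These balls have volume at most $1/6$. By (4) and Hoeffding's inequality, $\mathbb P(G)\to1$.

Fix $\ell=\ell_{i,\alpha}$ and put $B_j=B(x_i,R_j)$. Let $\mathcal G_j$ be generated by $x_i$ and by the indices and positions of the points in $B_j$. Given $\mathcal G_j$, the remaining points are i.i.d. uniform outside $B_j$.

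Let $J$ be the least $j$ such that $X$ surrounds $B_j$. The event
$$E_j=\{J\ge j\text{ and }B_j\text{ contains at most }n/2\text{ points}\}$$
belongs to $\mathcal G_j$. By (4), $\mathbb P(E_j\mid\mathcal G_0)\le C\exp(-c2^{jd})$.

The event $G\cap\{J=j\}$ is contained in $E_j$. On it, Lemmas A.2 and B.2 give
$$|F_\xi\ell|\le CR_j^{s+d/2}(1+T_{\xi,j})\|\ell\|,$$
where $\mathbb E[T_{\xi,j}^2\mid\mathcal G_j]\le C$ on $E_j$. Therefore
$$\mathbb E\big[1_G|F_\xi\ell|^2/\|\ell\|^2\,\big|\,\mathcal G_0\big]\le C\sum_jR_j^{2s+d}\exp(-c2^{jd})\le Ch^{2s+d}.$$

Insert this in (6) and use Lemma B.3. Since $W_i$ is $\mathcal G_0$-measurable,
$$\mathbb E\big[1_G\|\ell\|^2_{H^{-t}}\,\big|\,\mathcal G_0\big]\le Ch^{2s}v_n\cdot h^{-2\nu}W_i^2=C\frac{v_n}nW_i^2 .$$
By (5), $\mathbb E[V1_G1_{\max W_i\le w_n}]\le C_\epsilon v_n\kappa_n(\theta)$. All values of $\theta$ in the theorem are allowed in Lemma B.3, so Markov's inequality finishes the proof. ∎

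## Appendix D. Lower Bound for the Variance

In Sections D.1–D.3 we put $\theta=2k+1$ and assume $\nu>\theta$.

### D.1 A Collapsed Pair in an Empty Ball

Let $a\in\mathbb B_1$ and let $e$ be a unit vector. Choose orthonormal coordinates $(z_1,z_\perp)$ with $z_1$ along $e$. Let $\mathcal C(a,e)$ be the set of $u\in H^s(\mathbb R^d)$ supported in $\bar{\mathbb B}_1$ such that
$$\partial_1^q\partial_\perp^\gamma u(a)=1_{\{(q,\gamma)=(\theta,0)\}}\qquad\text{whenever }q+2|\gamma|\le\theta .\tag{7}$$
On functions with this support, $|\cdot|_{\mathbb R^d}$ is a Hilbert norm equivalent to the $H^s$ norm. The set $\mathcal C(a,e)$ is nonempty, closed and affine. So it has a unique element $L_{a,e}$ of least norm, and $L_{a,e}\neq0$.

**Lemma D.1.** There exist $a$ and $e$ with $\int L_{a,e}\ne0$.

*Proof.* **Step 1: an invariant form of (7).** A smooth curve $z(\tau)$ with $z(0)=a$ and $z'(0)=e$ has the form
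$$z(\tau)=a+\big(\tau+O(\tau^2),\ \tau^2y+O(\tau^3)\big),$$
and every $y\in\mathbb R^{d-1}$ occurs. Along it, the Taylor monomial of index $(q,\gamma)$ equals $\tau^{q+2|\gamma|}(y^\gamma+O(\tau))$. For a fixed value of $q+2|\gamma|$, the monomials $y^\gamma$ are distinct. Hence (7) holds if and only if
$$u(z(\tau))=\tau^\theta/\theta!+o(\tau^\theta)\quad\text{along every such curve.}\tag{8}$$

**Step 2: conformal invariance.** For $|b|>1$, put
$$\mathcal J(z)=\frac{|b|^2-1}{|z-b|^2},\qquad\iota(z)=b+\mathcal J(z)(z-b).$$
The inversion $\iota$ is an involution that preserves $\mathbb B_1$. Its Jacobian has absolute value $\mathcal J^d$. It also satisfies $\mathcal J\circ\iota=1/\mathcal J$ and $|\iota y-\iota z|^2=\mathcal J(y)\mathcal J(z)|y-z|^2$.

For $u\in C_c^\infty(\mathbb R^d\setminus\{b\})$ and $\operatorname{Re}\zeta>-d/2$, define
$$K_\zeta u=\mathcal J^{d/2-\zeta}\,(u\circ\iota),\qquad I_\zeta(u)=\int|2\pi\xi|^{2\zeta}\tilde u(\xi)\tilde u(-\xi)\,d\xi .$$
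For real $\zeta\in(-d/2,0)$, $I_\zeta(u)$ is a constant multiple of $\iint u(y)u(z)|y-z|^{-d-2\zeta}$. A change of variables then gives $I_\zeta(K_\zeta u)=I_\zeta(u)$. Both sides are analytic in $\zeta$, so the identity holds at $\zeta=s$.

By mollification, $K_s$ is an isometric involution on the $H^s$ functions supported in $\bar{\mathbb B}_1$. Fix a unit vector $e_0$. By (8), $K_s$ maps $\mathcal C(0,e_0)$ onto a nonzero multiple of $\mathcal C(a,e)$, where $a=\iota(0)$ and $e$ is the direction of $D\iota(0)e_0$. Thus, with $L_0=L_{0,e_0}$, the function $K_sL_0$ is a nonzero multiple of $L_{a,e}$. Its integral is
$$\int K_sL_0=(|b|^2-1)^{s+d/2}\int L_0(z)\,|z-b|^{-2s-d}\,dz .$$

**Step 3: uniqueness.** Suppose that the last integral vanishes for all $|b|>1$. We have
$$\Delta_b|z-b|^{-m}=m(m+2-d)|z-b|^{-m-2},$$
and the coefficient is nonzero for $m>d$. Hence $\int L_0(z)|z-b|^{-2s-d-2j}dz=0$ for every integer $j\ge0$.

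By the Weierstrass theorem, $L_0$ is then orthogonal to every continuous function of $|z-b|$. In particular, its convolution with a Gaussian vanishes at every $|b|>1$. This convolution is real analytic, so it vanishes everywhere. Therefore $L_0=0$, a contradiction. ∎

From now on, fix such $a$ and $e$, and write $L=L_{a,e}$.

### D.2 A Close Pair in a Finite Design

Say that $X$ *$\eta$-encloses* $B=B(x,R)$ if it meets every ball of radius $\eta R$ contained in $B(x,R/\eta)\setminus\bar B$.

**Lemma D.2.** There are $c_1,C_1>0$ such that the following holds for all small $\eta>0$. Suppose that $R\le\eta^2$, that $X$ $\eta$-encloses $B$, and that $X\cap B=\{x_i,x_j\}$, where
$$x_i=x+Ra,\qquad x_j=x_i+R\tau e',\qquad0<\tau\le\eta,\quad|e'|=1,\quad|e'-e|\le\eta .$$
Then $\ell=\ell_{i,0}$ satisfies
$$\|\ell\|\le C_1R^{-\nu}\tau^{-\theta},\qquad\Big|\int\chi_B\ell\Big|\ge c_1R^d\tau^{-\theta}.$$

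*Proof.* Consider any sequence of such configurations with $\eta\to0$. It suffices to show that, for fixed $c_1$ and $C_1$, both bounds eventually hold along a subsequence.

**The constraints.** Use coordinates with $z_1$ along $e'$, chosen to converge to those of (7). For $q+2|\gamma|\le\theta$, let $D_{q\gamma}u$ be $q!$ times the $q$-th Newton divided difference of
$$\varrho\mapsto\partial_\perp^\gamma u(a+\varrho e').$$
The node sequence is $0$ repeated $k-|\gamma|+1$ times, followed by $\tau$ repeated equally often.

Prescribing all the $D_{q\gamma}u$ is equivalent to prescribing all derivatives of order at most $k$ at $a$ and $a+\tau e'$. By the Hermite–Genocchi formula, $D_{q\gamma}u$ is an average of $\partial_1^q\partial_\perp^\gamma u$ over the segment. Since $\nu>\theta$, these functionals converge to those of (7) in the dual norm of $H^s(\mathbb B_1)$.

For $\ell(x+R\,\cdot)$, the value of $D_{q\gamma}$ is zero if $\gamma\ne0$. If $\gamma=0$, scaling shows that it is $b_q\tau^{-q}$, with $b_q$ depending only on $q$ and $k$. We have $b_\theta\ne0$, because the derivative of the Hermite interpolating polynomial is a nonzero multiple of $\varrho^k(\tau-\varrho)^k$. So the data of
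$$u_\eta=b_\theta^{-1}\tau^\theta\,\ell(x+R\,\cdot)$$
converge to the right side of (7).

**The norm.** Choose functions in $C_c^\infty(\mathbb B_1)$ dual to the functionals in (7). Adding $o(1)$ multiples of them to $L$ gives a function with exactly the data of $u_\eta$ at the pair. This function is $C^k$ and supported in $\bar{\mathbb B}_1$, so its data at all other sample points vanish. Minimality of $\ell$ and Lemma A.1(iii) give
$$\limsup\,|b_\theta|^{-1}\tau^\theta R^\nu\|\ell\|\le|L|_{\mathbb R^d}.\tag{9}$$
This proves the first bound with $C_1=2|b_\theta||L|_{\mathbb R^d}$.

**The mass.** Fix $\varrho\ge1$. By (9) and Lemma A.1(i), $\limsup|u_\eta|_{\mathbb B_{3\varrho}}\le|L|_{\mathbb R^d}$. For small $\eta$, the zeros of $\ell$ surround $B(x,\varrho R)$. By Lemma A.1(iv), $u_\eta$ is therefore bounded in $H^s(\mathbb B_{3\varrho})$.

A diagonal subsequence converges to some $u$, weakly in $H^s$ and uniformly on every ball. The zeros become dense outside $\mathbb B_1$, so $u$ vanishes there. The limit satisfies (7), and lower semicontinuity gives $|u|_{\mathbb R^d}\le|L|_{\mathbb R^d}$. Hence $u=L$ and $\int\chi u_\eta\to\int L$. Take $c_1=\frac12|b_\theta\int L|$. ∎

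### D.3 Proof of Theorem 3.3(b)

Fix $\eta<c_0$ as in Lemma D.2, with $2\eta<1-|a|$. Fix $\epsilon>0$ and put $R=Mh$, where the constant $M\ge1$ is chosen below. For $\delta\le\eta R$, let
$$S_\delta=\{\varrho e':\ \delta/2<\varrho\le\delta,\ |e'|=1,\ |e'-e|\le\eta\},\qquad B_i=B(x_i-Ra,R).$$
Call $(i,j)$ a *$\delta$-pair* if $x_j-x_i\in S_\delta$ and $X\cap B_i=\{x_i,x_j\}$.

The ball $B_i$ contains every point within $2\eta R$ of $x_i$, and $(j,i)$ has the wrong direction. So distinct pairs share no index, even if they belong to different scales.

**Step 1: counting pairs.** The number $Z_\delta$ of $\delta$-pairs has mean
$$\mu=n(n-1)|S_\delta|(1-|B_1|)^{n-2}\ge c_Mn^2\delta^d .$$
Two given disjoint index pairs are both $\delta$-pairs with probability at most
$$|S_\delta|^2\big[(1-2|B_1|)^{n-4}+C_M/n\big].$$
The last term accounts for overlapping balls. Since $n|B_1|$ is constant, $\operatorname{Var}Z_\delta\le\mu+o(1)\mu^2$, uniformly in $\delta$. For a large constant $A=A(M,\epsilon)$, Chebyshev's inequality gives
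$$\mathbb P(Z_\delta<\mu/2)\le\epsilon\qquad\text{for }Ah^2\le\delta\le\eta R.\tag{10}$$

**Step 2: the contribution of one pair.** Suppose that $(i,j)$ is a $\delta$-pair and that $X$ $\eta$-encloses $B_i$. Then $X$ also surrounds $B_i$. Put $\ell=\ell_{i,0}$ and $\tau=|x_j-x_i|/R$.

Lemmas A.2 and D.2 give $\|\chi_{B_i}\ell\|_{L^1}\le CR^d\tau^{-\theta}$. On $2B_i$, the function $\psi_\xi$ varies by at most $CR|\xi|$. So there is a $c_2>0$ such that, for $|\xi|\le c_2/R$, Lemmas D.2 and B.2 give
$$|F_\xi(\chi_{B_i}\ell)|\ge\tfrac12c_1R^d\tau^{-\theta},\qquad|F_\xi((1-\chi_{B_i})\ell)|\le C_1T_\xi R^d\tau^{-\theta}.$$

Let $\bar T^2$ be the average of $T_\xi^2$ over these frequencies, with weights proportional to $\langle\xi\rangle^{-2t}$. Call the pair *good* if $X$ $\eta$-encloses $B_i$ and $\bar T\le c_1/(4C_1)$. For a good pair, the triangle inequality in the weighted sequence space gives
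$$\|\ell\|^2_{H^{-t}}\ge\frac{c_1^2}{16}R^{2d}\tau^{-2\theta}\sum_{|\xi|\le c_2/R}\langle\xi\rangle^{-2t}\ge c_M\frac{v_n}n\Big(\frac h\delta\Big)^{2\theta}.\tag{11}$$

**Step 3: most pairs are good.** Condition on $x_i$, $x_j$ and the event that $(i,j)$ is a $\delta$-pair. The other $n-2$ points are i.i.d. uniform outside $B_i$. By a union bound as in (4), and by Lemma B.2, the pair fails to be good with probability at most
$$C_\eta\exp(-c_\eta M^d)+CM^{-2\nu}.$$
Choose $M$ so that this is at most $\epsilon/4$. By Markov's inequality, more than $\mu/4$ pairs fail with probability at most $\epsilon$.

Combine this with (10) and (11). For each $\delta\in[Ah^2,\eta R]$, with probability at least $1-2\epsilon$,
$$\sum_{\delta\text{-pairs }(i,j)}\|\ell_{i,0}\|^2_{H^{-t}}\ge c\,v_n\,(\delta/h)^{d-2\theta}.\tag{12}$$

**Step 4: choice of scale.** If $d>2\theta$, take $\delta=\eta R$. If $d<2\theta$, take $\delta=Ah^2$. If $d=2\theta$, use all scales $\delta=2^{-l}\eta R\ge Ah^2$ with integer $l\ge0$. There are at least $c\log n$ of them. By Markov's inequality, (12) holds for at least half of them with probability at least $1-4\epsilon$.

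In all three cases, Lemma 3.1 gives $V\ge c\,v_n\kappa_n(\theta)$. ∎

### D.4 Proof of Theorem 3.3(a)

We have $1-\sum_i\ell_{i,0}=P_{N_X}1$. The integral of this function is bounded in absolute value by $\|r_{X,0}\|\|1\|$, which tends to zero in probability by Lemma B.1. Hence $\sum_iF_0\ell_{i,0}\ge1/2$ with probability tending to one. The Cauchy–Schwarz inequality then gives $V\ge c/n$.

Next, split a Fourier series at frequency $\Lambda\ge1$ and apply Cauchy–Schwarz to each part. For integers $0\le q<\nu$, this gives
$$\|w\|_{C^q}\le C\Lambda^{q+t+d/2}\|w\|_{H^{-t}}+C\Lambda^{q-\nu}\|w\|.\tag{13}$$
By Lemma B.3 and Markov's inequality, with probability at least $1-\epsilon$, at least $n/2$ indices satisfy $\|\ell_{i,0}\|\le C_\epsilon h^{-\nu}$. For these indices use $\ell_{i,0}(x_i)=1$, and apply (13) with $q=0$ and $\Lambda$ a large multiple of $1/h$. We obtain $\|\ell_{i,0}\|^2_{H^{-t}}\ge ch^{2t+d}$. Summing gives $V\ge ch^{2t}$. ∎

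## Appendix E. Applications

*Proof of Theorem 4.2.* Put $\theta=2k+1$ and $w=u-u^*$. The data of $w$ are the noise variables. By Lemma B.3 and (5),
$$\mathbb E_\varepsilon\Big\|\sum\varepsilon_{i,\alpha}\ell_{i,\alpha}\Big\|^2=O_P\big(h^{-2\nu}n\kappa_n(\theta)\big)=O_P(h^{-2\nu-2\theta}).$$
The function $u^*+\sum\varepsilon_{i,\alpha}\ell_{i,\alpha}$ fits the data. So, with probability at least $1-\epsilon/2$, we have $\|w\|\le Ch^{-\nu-\theta}$ for all admissible $u$.

By (10), taking $A$ large gives any prescribed number of disjoint pairs at distance at most $Ah^2$, with probability at least $1-\epsilon/4$. Since $\sigma_0>0$, there are $c$ and $C$ such that each pair, independently and with a fixed positive probability, has $|\varepsilon_{i,0}-\varepsilon_{j,0}|\ge c$ and all its noise variables bounded by $C$. Thus such a pair exists with probability at least $1-\epsilon/2$.

Let $\varrho$ be the distance between its points. The functional $D_{\theta0}$ of Section D.2, taken along this pair, annihilates constants. Its value on $w$ is therefore
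$$b_\theta\varrho^{-\theta}(\varepsilon_{i,0}-\varepsilon_{j,0})+O(\varrho^{1-\theta}).$$
It is also an average of a derivative of order $\theta$, so $\|w\|_{C^\theta}\ge ch^{-2\theta}$.

Apply (13) with $q=\theta$ and $\Lambda$ a large multiple of $1/h$. The last term is then at most half of the left side. Hence $\|w\|_{H^{-t}}\ge ch^{t+d/2-\theta}$, which is the claim. ∎

*Proof of Proposition 4.3.* With $R$ a large constant multiple of $h$, the set $X$ surrounds every ball of radius $R$. The proof of Lemma B.1 then gives $\|r_{X,\xi}\|\le Ch^s$. The first construction in Lemma B.3 gives $\|\ell_{i,\alpha}\|\le Ch^{-\nu}$.

The balls $B(x_i,3R)$ split into boundedly many families of disjoint balls. Lemma A.2 with $X'=X$, followed by (3), gives
$$\sum_{i,\alpha}|F_\xi\ell_{i,\alpha}|^2\le Ch^{-2\nu}\big(nh^{2s+d}+\|r_{X,\xi}\|^2\big)\le C/n .$$
Inequality (6) now yields $V\le Cv_n$. ∎
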